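# A Globally Convergent Weighted Optimization Method for Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares recovery of a wave speed from recorded waves is obstructed by spurious local minima, a phenomenon known as cycle skipping. We prove that a fixed linear weight in the data space removes them. The setting is the three-dimensional acoustic equation with impulsive sources and receivers on a surrounding sphere. If the residual is integrated three times in time and the record is long enough, then the true medium is the only stationary point of the misfit in an arbitrarily large bounded convex set of smooth media. The trial media may trap rays, and the true medium, which satisfies a geometric condition, may produce caustics. Gradient descent with a Sobolev weight in the parameter space converges from every initial guess in the set, and so does its stochastic version. With noisy data, the error of gradient descent is within a constant factor of the best possible. Two integrations in place of three do not suffice.

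## 1 Introduction

Let $B$ be the unit ball of $\mathbb R^3$, and let $\rho=c^{-2}$ be an unknown squared slowness that equals $1$ outside $B$. An impulse at $y$ generates the wave $u_\rho(t,x,y)$ given by
$$\rho\,\partial_t^2u-\Delta_xu=\delta(t)\delta(x-y),\qquad u=0\ \text{ for }t<0. \tag{1}$$
The task is to recover $\rho$ from the traces $u_\rho(\cdot,x,y)$ on $(0,T)$, where $x$ and $y$ range over a sphere $S$ around $B$.

Full waveform inversion (FWI) does this by minimizing the squared difference between simulated and recorded traces. When the simulated arrivals are far from the recorded ones, descent methods stall at a wrong medium.

**Previous work on weighted optimization and cycle skipping.** Engquist, Ren and Yang (2022) analyzed least squares with one weight on the data and another on the parameter, and derived error bounds for linear models. They closed by asking whether such bounds hold globally when the model is nonlinear and is fitted by an iteration such as stochastic gradient descent. FWI is a central test of this question.

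There is much numerical evidence that emphasizing low frequencies helps. This can be done by frequency continuation (Bunks et al., 1995; Chen, 1997), by integrating the traces (Donno et al., 2013), or by Fourier weights (Izzatullah and Alkhalifah, 2022). The quadratic Wasserstein misfit behaves like a negative Sobolev norm (Engquist et al., 2020), and it is convex under shifts and dilations of a signal (Engquist and Yang, 2020). These properties do not control the misfit as a function of the medium. The analysis of continuation by Bao and Triki (2010) requires a suitable initial approximation.

The standard hypothesis for convergence of gradient iterations is the tangential cone condition of Hanke et al. (1995). For FWI, Eller and Rieder (2021) established it locally and for finitely many unknowns. Global methods exist, including boundary control (Belishev, 1987) and Carleman convexification (Klibanov et al., 2026), but they replace the data misfit by a different construction. Borcea et al. (2023) use a nonlinear transformation of the data. To our knowledge, no published result excludes spurious stationary points for a linearly weighted misfit of finite time records from (1).

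**Main contributions of this work.** We answer the question of Engquist, Ren and Yang affirmatively for (1).

First, we prove the tangential cone condition around the true medium on the whole admissible set, in infinite dimensions, together with a Lipschitz stability estimate (Section 3). Second, we obtain global convergence and algebraic error bounds for gradient descent and stochastic gradient descent with noisy data (Section 4). Third, we show that the order of the weight cannot be lowered from three to two (Section 5).

Several ingredients have known origins. The linearity of the data in $\rho$ at zero frequency goes back to Lavrent'ev (1964). Our resolvent estimates adapt arguments of Burq (1998, 2002), Cardoso and Vodev (2002), and Datchev (2014). The analysis of reflections follows Beylkin (1985) and ten Kroode et al. (1998). The use of interpolation to absorb a quadratic remainder is as in Stefanov and Uhlmann (2009). The main new step is to control the nonlinear map and its derivative as $T\to\infty$, uniformly over media that may trap waves.

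## 2 Weighted least-squares formulation

The data weight is threefold integration in time:
$$\partial_t^{-3}f(t)=\tfrac12\int_0^t(t-t')^2f(t')\,dt' .$$
Give $S=\{|x|=R\}$ its uniform probability measure, and write $\|\cdot\|_T$ for the norm of $L^2((0,T)\times S\times S)$. The weighted forward map and the misfit are
$$F(\rho)=\partial_t^{-3}(u_\rho-u_1),\qquad J(\rho)=\tfrac12\|F(\rho)-d\|_T^2,\qquad \|d-F(\rho_*)\|_T\le\delta. \tag{2}$$
Here $\rho_*$ is the true medium and $d$ is the weighted data. The free wave $u_1$ cancels in the residual.

The parameter weight is $(1-\Delta)^{-\beta/2}$. Equivalently, gradients are taken in the real Hilbert space
$$X=\{h\in H^\beta(\mathbb R^3):\operatorname{supp}h\subset\overline B\}.$$
Two assumptions are in force throughout.

- **(A-I)** We have $\beta>5$. The admissible set $\mathcal K\subset1+X$ is closed, bounded and convex, and contains $\rho_*$. Its elements satisfy $\rho\ge a$ for some $a>0$.
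- **(A-II)** We have $R>2\sqrt{M+2}$, where $M=\sup_{\rho\in\mathcal K}\|\nabla\rho\|_\infty$.

Neither the diameter of $\mathcal K$ nor the contrast is required to be small. Assumption (A-II) keeps the sensors out of the evanescent tails of trapped waves, which can reach far beyond the trapped rays (Datchev and Jin, 2020).

The third assumption concerns only $\rho_*$. A *ray* is a unit-speed geodesic of $\rho_*|dx|^2$.

- **(A-III)** The function $\rho_*$ is $C^\infty$, and every ray leaves $\overline B$. For each $z\in\overline B$ and $\xi\ne0$, there are rays $\gamma_1,\gamma_2$ with $\gamma_1(0)=\gamma_2(0)=z$ such that $\gamma_1'(0)+\gamma_2'(0)$ is a nonzero multiple of $\xi$, and $\gamma_1(t)=\gamma_2(-t)\in\overline B$ only for $t=0$.

The last requirement holds, with $\gamma_1=\gamma_2$, whenever no ray passes twice through a point of $\overline B$. Caustics and multiple arrivals are allowed; see Appendix B.

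We call $\rho\in\mathcal K$ *stationary* if $J'(\rho)(\rho'-\rho)\ge0$ for all $\rho'\in\mathcal K$. This includes every local minimizer and every critical point.

## 3 Landscape for inversion with noise-free data

**Theorem 3.1 (Global tangential cone condition).** *Suppose that (A-III) holds or that $\mathcal K$ is finite-dimensional. For every $\eta\in(0,1)$ there are $T_0,c>0$ such that, for all $T\ge T_0$, all $\rho\in\mathcal K$, and both choices $\tilde\rho\in\{\rho,\rho_*\}$,*
$$\|F(\rho)-F(\rho_*)-F'(\tilde\rho)(\rho-\rho_*)\|_T\le\eta\,\|F(\rho)-F(\rho_*)\|_T, \tag{3}$$
$$\|F(\rho)-F(\rho_*)\|_T\ge c\,\|\rho-\rho_*\|_{H^{-2}}. \tag{4}$$
*In particular, when $\delta=0$,*
$$J'(\rho)(\rho-\rho_*)\ge2(1-\eta)J(\rho)\qquad\text{for all }\rho\in\mathcal K, \tag{5}$$
*and $\rho_*$ is the only stationary point of $J$.*

*Under (A-I) and (A-II) alone, for every $\varepsilon>0$ there are $T_0,c>0$ such that (3)–(5) hold for all $T\ge T_0$ and all pairs $\rho,\rho_*\in\mathcal K$ with $\|\rho-\rho_*\|_\infty\ge\varepsilon$.*

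The proof is in Appendices A.1 and A.2. By (5), the misfit decreases strictly along the segment from any admissible medium to the true one.

Two mechanisms are at work. Far from $\rho_*$, the integrated residual settles on average to a constant in time that is *linear* in $\rho-\rho_*$, and this constant dominates a long record. The difficulty is that a trial medium can ring for a very long time, and the sensitivity of the ringing to $\rho$ grows with time.

Near $\rho_*$, that linear term is too ill-conditioned to be useful, and reflected waves supply (4) instead. The two regimes overlap because the neighborhood in which the second argument applies does not shrink as $T$ grows.

## 4 Error bounds for inversion with noisy data

Assume (A-III) or that $\mathcal K$ is finite-dimensional. Take $\eta=1/3$ and fix $T\ge T_0$. Write $F_{xy}(\rho)\in L^2(0,T)$ for a single weighted trace. By Lemma A.3,
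$$m=\sup_{\rho\in\mathcal K,\ x,y\in S}\|F_{xy}'(\rho)\|_{X\to L^2(0,T)}<\infty.$$
Let $\Pi$ be the projection onto $\mathcal K$ in the norm of $X$. Choose any $\rho_0\in\mathcal K$ and a step size $0<\tau\le1/(6m^2)$, and put $D_0=\|\rho_0-\rho_*\|_X$. Gradient descent is
$$\rho_{n+1}=\Pi\big(\rho_n-\tau F'(\rho_n)^*(F(\rho_n)-d)\big). \tag{6}$$

For any norm $|||\cdot|||$ on $X$, define
$$\mathcal M(\delta)=\sup\{|||\rho-\rho_*|||:\ \rho\in\mathcal K,\ \|F(\rho)-F(\rho_*)\|_T\le\delta\}.$$
Each such $\rho$ can produce the same noisy data as $\rho_*$. Hence no method can guarantee an error below $\mathcal M(\delta)/2$ on $\mathcal K$.

**Theorem 4.1 (Gradient descent).**

*(i) Every stationary point $\rho$ satisfies $\|F(\rho)-F(\rho_*)\|_T\le2\delta$.*

*(ii) If $\delta=0$, then $\rho_n\to\rho_*$ in $H^{\beta'}$ for every $\beta'<\beta$.*

*(iii) If $\delta>0$, there is a first index $n$ with $\|F(\rho_n)-d\|_T\le5\delta$. It satisfies $n\le D_0^2/(4\tau\delta^2)$, and*
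$$\|\rho_n-\rho_*\|_{L^2}\le C\,D_0^{\frac2{\beta+2}}\,\delta^{\frac\beta{\beta+2}},\qquad |||\rho_n-\rho_*|||\le12\,\mathcal M(\delta). \tag{7}$$

The first bound in (7) is the one that linear theory gives for a weighted operator that smooths by two derivatives. Here it holds for the nonlinear problem, from every starting point.

The stochastic method uses one trace per step. Draw $(x_n,y_n)$ uniformly from $S\times S$, independently of the past, and set
$$\rho_{n+1}=\Pi\Big(\rho_n-\tau F_{x_ny_n}'(\rho_n)^*\big(F_{x_ny_n}(\rho_n)-d(\cdot,x_n,y_n)-\zeta_n\big)\Big). \tag{8}$$
Given the past and $(x_n,y_n)$, the additional noise $\zeta_n$ has mean zero and second moment at most $\varsigma^2$ in $L^2(0,T)$. This covers white noise on the raw traces.

**Theorem 4.2 (Stochastic gradient descent).** *The average $\bar\rho_N=N^{-1}\sum_{n<N}\rho_n$ of the iterates (8) satisfies*
$$\mathbb E\|\bar\rho_N-\rho_*\|_{L^2}^2\le C\Big(\frac{D_0^2}{\tau N}+\delta^2+\tau m^2\varsigma^2\Big)^{\frac\beta{\beta+2}}.$$

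Both theorems are proved in Appendix A.3.

## 5 The order of the data weight

Long records alone do not explain Theorem 3.1. Consider the noise-free misfit with two integrations,
$$J_2(\rho)=\tfrac12\|\partial_t^{-2}(u_\rho-u_{\rho_*})\|_T^2 .$$

**Theorem 5.1 (Two integrations do not suffice).** *Let $q\in C_c^\infty(B)$ be nonnegative and nonzero, and let $\lambda$ be sufficiently large. Put $\rho_*=1+\lambda q$, and let $\mathcal K$ be the segment from $1$ to $\rho_*$. For each sufficiently large $R$, and then for all sufficiently large $T$, the misfit $J_2$ has a local minimizer in $\mathcal K$ other than $\rho_*$.*

Theorem 3.1 applies to this one-dimensional set, so a third integration removes the spurious minimizer. The proof is in Appendix A.4.

## 6 Concluding remarks

For the acoustic problem (1), weights in the data and parameter spaces turn plain gradient iterations into globally convergent regularization methods. The data weight depends on neither the medium nor the measurements.

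The result has limits. The time $T_0$ comes from compactness arguments, and we expect it to be very large for large $\mathcal K$. The proof uses the low frequencies of an impulsive source, and $\delta$ is measured in the weighted norm, which amplifies low-frequency noise. We make no claim for band-limited or partial-aperture data, or for other nonlinear models such as neural networks. We also do not claim that the rate in $N$ of Theorem 4.2 is optimal.

## A Proof of main results

Write $s=\sigma+i\omega$, $\langle s\rangle=1+|s|$ and $B'=\{|x|<2\}$. Constants do not depend on $T$ unless indicated. The set $\mathcal K$ is compact in $C^1$. In the lemmas we may assume $1\in\mathcal K$, since passing to the convex hull with $1$ leaves $M$ unchanged.

Let $\mathcal R_\rho(s)=(-\Delta+s^2\rho)^{-1}$. Its symmetric kernel $G_\rho(s;x,y)$ is the Laplace transform of $u_\rho$. We use four classical facts; see Colton and Kress (2013) for the scattering theory.

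**(F1)** For $\sigma>0$, the energy identity gives $\|\mathcal R_\rho(s)\|_{L^2\to L^2}\le(a\sigma|s|)^{-1}$. As a map $L^2_{\rm comp}\to H^2_{\rm loc}$, the resolvent is holomorphic for $\sigma>0$ and jointly continuous in $(\rho,s)\in\mathcal K\times\{\sigma\ge0\}$, with the uniform topology on $\mathcal K$. This follows from the Lippmann–Schwinger equation and its unique solvability. In particular it is bounded, uniformly in $\rho$, for bounded $s$.

**(F2)** Let $g\in L^2_{\rm comp}$ and $k>0$. The outgoing solution $u=\mathcal R_\rho(-ik)g$ has the asymptotic form $r^{-1}e^{ikr}u_\infty$, and Green's formula gives $k\|u_\infty\|_{L^2(\mathbb S^2)}^2=|\operatorname{Im}\langle u,g\rangle|$. The spectral theorem for $-\rho^{-1}\Delta$ and Stone's formula give
$$\langle\mathcal R_\rho(s)g,g\rangle=\int_0^\infty\frac{d\nu_g(k)}{k^2+s^2},\qquad d\nu_g=\frac{2k}\pi|\operatorname{Im}\langle u,g\rangle|\,dk,\qquad \int d\nu_g=\int\frac{|g|^2}\rho .$$

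**(F3)** Let $H_l$ be the outgoing spherical Hankel function of degree $l$. It has no zeros in the closed upper half-plane, and $r|H_l(kr)|$ is nonincreasing in $r$. By the maximum principle, $|H_l(isr)/H_l(isR)|\le1$ for $r\ge R$ and $\sigma>0$.

**(F4)** Let $\Phi$ take values in a Hilbert space, be holomorphic for $\sigma>0$, be continuous for $\sigma\ge0$, and grow at most polynomially in $|s|$ and $1/\sigma$. If $I=\int\|\Phi(i\omega)\|^2d\omega<\infty$, then $\Phi$ is the Laplace transform of a function in $L^2(0,\infty)$ of squared norm $I/2\pi$ (Paley–Wiener). Consequently
$$\int\|\Phi(\sigma+i\omega)\|^2d\omega\le I,\qquad \|\Phi(s)\|^2\le I/(4\pi\sigma).$$
In each application below, the growth condition follows from (F1).

Let $K_\rho(s):L^2(S)\to L^2(B)$ be the operator with kernel $G_\rho$, and let $K_\rho^t$ be its transpose. We identify functions on $S\times S$ with Hilbert–Schmidt (HS) operators. For $h\in L^\infty(B)$, define the causal distribution $D(\rho,\rho')h$ through its Laplace transform
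$$\widehat{D(\rho,\rho')h}=-s^{-1}K_\rho^t\,h\,K_{\rho'} . \tag{9}$$
For $h=\rho-\rho'$, the resolvent identity gives
$$F(\rho)-F(\rho')=D(\rho,\rho')h,\qquad K_\rho-K_{\rho'}=-s^2\mathcal R_\rho hK_{\rho'}. \tag{10}$$
Put $F'(\rho)=D(\rho,\rho)$. For $\tilde\rho\in\{\rho,\rho'\}$, it follows that $F(\rho)-F(\rho')-F'(\tilde\rho)h$ has Laplace transform
$$\pm\, s\,K_{\tilde\rho}^t\,h\,\mathcal R_\rho\,h\,K_{\rho'} . \tag{11}$$

Finally, $K_\rho(0)=K_1(0)$ for every $\rho$, and we set
$$Lh(x,y)=\big(K_1(0)^thK_1(0)\big)(x,y)=\int\frac{h(z)\,dz}{16\pi^2|x-z||y-z|}.$$
The operator $L$ is injective, by the argument of Calderón (1980). Indeed, if $Lh=0$, expansion in spherical harmonics shows that $h$ annihilates all products of two harmonic polynomials. Given $\xi\in\mathbb R^3$, choose $\xi'\perp\xi$ of the same length. The functions $e^{(i\xi\pm\xi')\cdot z/2}$ are locally uniform limits of harmonic polynomials, and their product is $e^{i\xi\cdot z}$. Hence the Fourier transform of $h$ vanishes.

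### A.1 Proofs of Lemmas A.1–A.5

The first lemma bounds the field at the sensors by the radiated energy, even when the medium traps rays. Fix $R_1$ with $2\sqrt{M+2}<R_1<R$.

**Lemma A.1.** *There are $k_0,c,C>0$ such that, for $\rho\in\mathcal K$, $k\ge k_0$, $g\in L^2(B')$ and $u=\mathcal R_\rho(\mp ik)g$,*
$$k^2\|u\|_{L^2(S)}^2+k^2\|u\|_{L^2(R_1<|x|<R)}^2\le Ck|\operatorname{Im}\langle u,g\rangle|+Ce^{-ck}\|g\|_{L^2}^2 .$$

*Proof.* By conjugation and density, take $s=-ik$ and $g\in C_c^\infty(B')$. Put $b^2=(M+1)/2$. Since $4b^2<(R_1^2-4)/2$, there is a smooth function $p\ge0$ with
$$p=br\ \text{ on }[0,2],\qquad p=0\ \text{ on }[R_1,\infty),\qquad (p^2)'\ge-r .$$
Then $\partial_r(r^2\rho+p^2)\ge r$ for all $r$. For $r\le1$ this follows from $r^2\partial_r\rho\ge-Mr$, and for $r\ge1$ from $\rho=1$. Define $\varphi$ by $\varphi'=p/r$ and $\varphi(R_1)=0$. Thus $\varphi\le\varphi(2)<0$ on $[0,2]$.

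Regard $v=ru$ and $w=e^{k\varphi}v$ as functions of $r$ with values in $L^2(\mathbb S^2)$. With $\Lambda=-\Delta_{\mathbb S^2}$, the equation becomes
$$r^2w''-2kr^2\varphi'w'-\Lambda w+Vw=-r^3e^{k\varphi}g,\qquad V=k^2(r^2\rho+p^2)-kr^2\varphi''.$$
Since $\varphi''$ is supported in $[2,R_1]$, we have $\partial_rV\ge k^2r/2$ for large $k$. The function
$$E(r)=r^2\|w'\|^2-\langle\Lambda w,w\rangle+\langle Vw,w\rangle$$
vanishes at $r=0$, and
$$\begin{aligned}E'&=(2r+4kr^2\varphi')\|w'\|^2+\langle(\partial_rV)w,w\rangle-2r^3e^{k\varphi}\operatorname{Re}\langle g,w'\rangle\\&\ge\tfrac12k^2r\|w\|^2-r^5e^{2k\varphi}\|g\|^2 .\end{aligned}$$
Integrating over $(0,R)$ gives
$$k^2\int_{R_1}^R\|v\|^2dr\le CE(R)+Ce^{-ck}\|g\|_{L^2}^2 .$$

For $r\ge R_1$ we have $w=v$ and $(r^{-2}E)'=2r^{-3}\langle\Lambda v,v\rangle\ge0$. By (F2),
$$R^{-2}E(R)\le\lim_{r\to\infty}r^{-2}E(r)=2k^2\|u_\infty\|^2=2k|\operatorname{Im}\langle u,g\rangle| .$$
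This proves the estimate on the shell. The estimate on $S$ follows because $\|v(r)\|$ is nonincreasing for $r\ge2$, by (F3). ∎

**Lemma A.2.** *Uniformly in $\rho\in\mathcal K$,*
$$\|K_\rho(s)\|\le C\sigma^{-1/2}\langle s\rangle^{-1}\quad(\sigma>0),\qquad \int_{\mathbb R}\langle s\rangle^{-2}\|K_\rho(s)\|_{\rm HS}^2\,d\omega\le C\quad(\sigma\ge0).$$

*Proof.* For $g\in L^2(B')$ put $\Gamma(s)g=\mathcal R_\rho(s)g|_S$, so that $K_\rho^t$ is the restriction of $\Gamma$ to $L^2(B)$. Use Lemma A.1 and (F2) for $|\omega|\ge k_0$, and (F1) for $|\omega|\le k_0$. For $\sigma=0$ this gives
$$\int\|(1+s)\Gamma(s)g\|^2d\omega\le C\|g\|^2 . \tag{12}$$
By (F4), the bound (12) holds for every $\sigma\ge0$, and the first claim follows.

Choose $\chi\in C_c^\infty(B')$ equal to $1$ near $\overline B$, and let $Q=(1-\Delta)^{-1}1_B$. For $g\in L^2(B)$,
$$g=(-\Delta+s^2\rho)\chi Qg+Q_1g-s^2Q_2g,\qquad Q_1=\chi Q+[\Delta,\chi]Q,\quad Q_2=\rho\chi Q .$$
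Both $Q_1$ and $Q_2$ are Hilbert–Schmidt, uniformly in $\rho$, because $|x|^{-1}$ is locally square integrable. Since $\chi Qg$ vanishes on $S$, we get $K_\rho^t=\Gamma(Q_1-s^2Q_2)$. Therefore
$$\langle s\rangle^{-1}\|K_\rho\|_{\rm HS}\le\langle s\rangle\big(\|\Gamma Q_1\|_{\rm HS}+\|\Gamma Q_2\|_{\rm HS}\big).$$
Apply (12) to $Q_1e_j$ and $Q_2e_j$, where $(e_j)$ is an orthonormal basis, and sum over $j$. ∎

**Lemma A.3.** *(i) For fixed $T$, the operator $F'(\rho)$ is the derivative of $F$, and $m<\infty$.*

*(ii) There is a function $\epsilon(T)\to0$ as $T\to\infty$ such that*
$$\|D(\rho,\rho')h+Lh\|_T\le\epsilon(T)\sqrt T\,\|h\|_\infty$$
*for all $\rho,\rho'\in\mathcal K$ and $h\in L^\infty(B)$. Here $Lh$ is regarded as constant in time.*

*Proof.* (i) Take $\sigma=1$. By (F1) and Lemma A.2, the HS norm of (11) is at most $C\|h\|_\infty^2\langle s\rangle^{-1}\|K_{\rho'}\|_{\rm HS}$. This is square integrable in $\omega$, so the Taylor remainder has norm at most $C_T\|h\|_\infty^2$.

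Next, let $\chi$ be a compactly supported cutoff equal to $1$ near $S$ and to $0$ near $\overline B$. For $y\in S$,
$$G_\rho(\cdot,y)=\chi G_1(\cdot,y)+\mathcal R_\rho[\Delta,\chi]G_1(\cdot,y).$$
Since $\|[\Delta,\chi]G_1(\cdot,y)\|_{L^2}\le C|s|$, (F1) gives $\|G_\rho(\cdot,y)\|_{L^2(B)}\le C$. The Laplace transform of $F_{xy}'(\rho)h$ is thus bounded by $C\|h\|_\infty/|s|$. Plancherel's theorem gives $m<\infty$.

(ii) Take $\sigma=1/T\le1$. The function to be estimated, extended by zero to $t<0$, has Laplace transform
$$\Psi(s)=-s^{-1}\big(K_\rho(s)^thK_{\rho'}(s)-K_1(0)^thK_1(0)\big).$$
Its squared norm on $(0,T)$ is at most $\frac{e^2}{2\pi}\int\|\Psi\|_{\rm HS}^2d\omega$.

Fix $\Omega\ge1$. For $|\omega|\le\Omega$, (10) and (F1) give $\|K_\rho(s)-K_1(0)\|_{\rm HS}\le C_\Omega|s|$. These frequencies contribute at most $C_\Omega\|h\|_\infty^2$. For the others, Lemma A.2 gives
$$\int_{|\omega|>\Omega}|s|^{-2}\|K_\rho\|^2\|K_{\rho'}\|_{\rm HS}^2\,d\omega\le\frac{CT}{\Omega^2}\int\langle s\rangle^{-2}\|K_{\rho'}\|_{\rm HS}^2\,d\omega\le\frac{CT}{\Omega^2},$$
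while the term containing $K_1(0)$ contributes at most $C\|h\|_\infty^2$. Hence
$$T^{-1}\|D(\rho,\rho')h+Lh\|_T^2\le\big(C_\Omega/T+C\Omega^{-2}\big)\|h\|_\infty^2 .$$
Let $T\to\infty$ and then $\Omega\to\infty$. ∎

Near a medium that does not trap rays, the Taylor remainder is bounded independently of $T$.

**Lemma A.4.** *Suppose that $\rho_*$ is smooth and that all its rays leave $\overline B$. There are $\varepsilon_0,C>0$ such that, for $\rho\in\mathcal K$ with $\|\rho-\rho_*\|_{C^1}\le\varepsilon_0$,*
$$\|1_B\mathcal R_\rho(i\omega)1_B\|+\|K_\rho(i\omega)\|\le C\langle\omega\rangle^{-1}. \tag{13}$$
*Moreover, with $h=\rho-\rho_*$, for all $T>0$ and $\tilde\rho\in\{\rho,\rho_*\}$,*
$$\|F(\rho)-F(\rho_*)-F'(\tilde\rho)h\|_T\le C\|h\|_\infty^2 . \tag{14}$$

*Proof.* Suppose the resolvent bound fails. By (F1) and conjugation, there are $\rho_j\to\rho_*$ in $C^1$, $k_j\to\infty$ and $g_j\in L^2(B)$ such that $u_j=\mathcal R_{\rho_j}(-ik_j)g_j$ satisfies
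$$\|u_j\|_{L^2(|x|<R)}=1,\qquad \|g_j\|=o(k_j).$$
By Lemma A.1, $u_j\to0$ in $L^2(R_1<|x|<R)$. With $\hbar=1/k_j$, we have $(-\hbar^2\Delta-\rho_j)u_j=o(\hbar)$ in $L^2$.

Pass to a subsequence with a semiclassical defect measure (Zworski, 2012, Chapter 5). By the equation and the decay on the shell, this measure has mass one and is supported in $\{|x|\le R_1,\ |\xi|^2=\rho_*(x)\}$. For a test symbol $\psi$, Schur's test gives
$$\|[\operatorname{Op}_\hbar(\psi),\rho_j-\rho_*]\|\le C_\psi\hbar\|\nabla(\rho_j-\rho_*)\|_\infty=o(\hbar).$$
The usual commutator identity therefore shows that the measure is invariant under the Hamilton flow of $|\xi|^2-\rho_*$. On its support the trajectories project to rays, all of which escape to infinity. This is a contradiction.

The bound on $K_\rho$ now follows from Lemma A.1 and (F1). By (13), on the line $\sigma=0$ the HS norm of (11) is at most $C\|h\|_\infty^2\langle\omega\rangle^{-1}\|K_{\rho_*}\|_{\rm HS}$. Lemma A.2 and (F4) give (14). ∎

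**Lemma A.5.** *Under (A-III) there are $T_1,c>0$ such that*
$$\|F'(\rho_*)h\|_T\ge c\|h\|_{H^{-2}}\qquad\text{for all }T\ge T_1,\ h\in X .$$

*Proof.* Since $\rho_*$ is smooth, $G_{\rho_*}(s;x,\cdot)$ is smooth near $\overline B$ for $x\notin\overline B$, with polynomial bounds in $s$ for $\sigma\ge1$. Thus (9) extends $F'(\rho_*)$ continuously to distributions $h$ supported in $\overline B$. Choose $t_0$ such that every ray starting in $\overline B$ is outside $S$ at time $t_0$, and fix $T'>2t_0$. We claim that
$$\|F'(\rho_*)h\|_{T'}<\infty\ \Longrightarrow\ h\in H^{-2},\qquad \|F'(\rho_*)h\|_{T'}=0\ \Longrightarrow\ h\in C^\infty . \tag{15}$$

*Step 1: continuation outside $S$.* Let $P_x=\rho_*(x)\partial_t^2-\Delta_x$ and $P_y=\rho_*(y)\partial_t^2-\Delta_y$. These operators commute. Let $U$ be the causal solution on $\mathbb R^7$ of
$$P_xP_yU=f,\qquad f=\delta(t)\,h(x)\,\delta(x-y).$$
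Thus
$$U(t,x,y)=\int\big(u_{\rho_*}(\cdot,x,z)*u_{\rho_*}(\cdot,y,z)\big)(t)\,h(z)\,dz,$$
and $F'(\rho_*)h=-\partial_t^{-1}U$ on $S\times S$.

Outside $\overline B$, the distribution $U$ solves the free wave equation in each of $x$ and $y$. By (F3), continuation from $S$ to a larger sphere is a causal contraction on $L^2$. The first hypothesis in (15) therefore gives $U\in H^{-1}_{\rm loc}$ on $\{t<T',\ |x|>R,\ |y|>R\}$, and the second gives $U=0$ there. It remains to show that $U\in H^r_{\rm loc}$ on this set implies $h\in H^{r-1}$.

*Step 2: propagation back to a reflection point.* Fix $z_0\in\overline B$ and $\xi\ne0$, and take the rays given by (A-III). Write $v^\flat=\rho_*v$, and define points of $T^*\mathbb R^7$ by
$$p(t_1,t_2)=\big(t_1+t_2,\ \gamma_1(t_1),\ \gamma_2(t_2);\ \ 1,\ -\gamma_1'(t_1)^\flat,\ -\gamma_2'(t_2)^\flat\big).$$
The $t_1$-curves are null bicharacteristics of $P_x$, and the $t_2$-curves are those of $P_y$. By (A-III), only $p(0,0)$ can lie over $\operatorname{supp}f$.

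We use the theorem that microlocal $H^r$ regularity of a solution of $PV=f$ propagates along any null bicharacteristic segment on which $f$ is microlocally smooth (Hörmander, 1985, Theorem 26.1.4). The distribution $P_yU$ solves $P_x(P_yU)=f$ and vanishes for $t<0$. Hence it is microlocally smooth at $p(t_1,t_2)$ whenever $t_2\neq0$. Likewise, $P_xU$ is microlocally smooth there whenever $t_1\ne0$. The $H^r$ regularity of $U$ therefore propagates from $p(t_0,t_0)$ to $p(\varepsilon,\varepsilon)$ for every $\varepsilon>0$.

Take $3\varepsilon$ smaller than the injectivity radius. Let $\chi$ equal $1$ near $z_0$ and be supported in a much smaller ball than the one of radius $\varepsilon$. The source associated with $(1-\chi)h$ is smooth at every $p(t_1,t_2)$. Propagating twice from $t<0$ shows that the corresponding part of $U$ is also smooth at these points. So the part of $U$ generated by $\chi h$ is $H^r$ at $p(\varepsilon,\varepsilon)$.

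*Step 3: local inversion.* Near $(2\varepsilon,\gamma_1(\varepsilon),\gamma_2(\varepsilon))$, the Hadamard parametrix expresses that part as $A(\chi h)$, where $A$ has kernel
$$a_0\,\delta(t-\phi)+a_1\,1_{\{t>\phi\}},\qquad \phi(x,y,z)=\operatorname{dist}(x,z)+\operatorname{dist}(y,z).$$
Here $a_0>0$ and $a_1$ are smooth, and distances refer to $\rho_*|dx|^2$. Thus $A$ is an elliptic generalized Radon transform over surfaces in $\mathbb R^3$. Its canonical relation links $p(\varepsilon,\varepsilon)$ to $(z_0,\zeta)$, where
$$\zeta=\nabla_z\phi=-(\gamma_1'(0)+\gamma_2'(0))^\flat\ne0 .$$

The projection of this relation to the data side is an injective immersion. Indeed, $(x,\nabla_x\phi)$ determines the geodesic from $x$ on which $z$ lies. Along that geodesic, the derivative of $\phi$ is close to $1+\rho_*(z_0)\gamma_1'(0)\cdot\gamma_2'(0)>0$, so $t=\phi$ determines $z$ smoothly.

This is the Bolker condition, under which the following is standard (Guillemin and Sternberg, 1977; Beylkin, 1985). Let $W$ be a pseudodifferential cutoff of order zero with nonnegative symbol, elliptic at $p(\varepsilon,\varepsilon)$ and supported near it. Then $A^*W$ maps $H^r$ to $H^{r+1}$, and $A^*WA$ is a pseudodifferential operator of order $-2$ that is elliptic at $(z_0,\zeta)$.

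It follows that $h$ is $H^{r-1}$ at $(z_0,\zeta)$. Reversing all covectors gives the same at $(z_0,-\zeta)$. Since $z_0$ and $\xi$ were arbitrary, (15) is proved.

*Step 4: compactness.* By (15) and the closed graph theorem,
$$\|h\|_{H^{-2}}\le C\big(\|F'(\rho_*)h\|_{T'}+\|h\|_{H^{-3}}\big). \tag{16}$$
The norm $\|\cdot\|_T$ increases with $T$. So if the lemma fails, there are $h_j\in X$ with $\|h_j\|_{H^{-2}}=1$ and $\|F'(\rho_*)h_j\|_{j}\le1/j$. A subsequence converges in $H^{-3}$ to some $h$, which is nonzero by (16). The data $F'(\rho_*)h$ vanish for all times, so $h$ is smooth by (15). Lemma A.3(ii) then gives $\|Lh\|\le\epsilon(T)\|h\|_\infty$ for all large $T$. Thus $Lh=0$, contradicting the injectivity of $L$. ∎

### A.2 Proof of Theorem 3.1

Put $h=\rho-\rho_*$.

*Far from the true medium.* Fix $\varepsilon>0$. The set $\mathcal K-\mathcal K$ is compact in $L^\infty$ and $L$ is injective. Hence there is $c_\varepsilon>0$ such that $\|Lh\|_{L^2(S\times S)}\ge c_\varepsilon\|h\|_\infty$ whenever $\|h\|_\infty\ge\varepsilon$.

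By Lemma A.3(ii), each of
$$F(\rho)-F(\rho_*),\qquad F'(\rho)h,\qquad F'(\rho_*)h$$
lies within distance $\kappa\|Lh\|_T$ of $-Lh$, where $\kappa=\epsilon(T)/c_\varepsilon$. For large $T$ we have $\kappa\le1/2$ and $2\kappa/(1-\kappa)\le\eta$, which gives (3). Also
$$\|F(\rho)-F(\rho_*)\|_T\ge\tfrac12c_\varepsilon\sqrt T\,\|h\|_\infty,$$
which gives (4). This argument is uniform in the pair $(\rho,\rho_*)$, so it proves (3) and (4) in the last assertion of the theorem.

If $\mathcal K$ is finite-dimensional, the lower bound on $\|Lh\|$ holds for all $h\in\mathcal K-\mathcal K$. The same argument then covers all of $\mathcal K$.

*Near the true medium.* Assume (A-III). Agmon's inequality and the boundedness of $\mathcal K$ give
$$\|h\|_\infty\le C\|h\|_{H^{-2}}^\theta,\qquad \theta=\frac{\beta-3/2}{\beta+2}>\frac12 .$$
If $\|h\|_\infty\le\varepsilon$ and $\varepsilon$ is small, interpolation gives $\|h\|_{C^1}\le\varepsilon_0$. By (14), both Taylor remainders are then at most $C\varepsilon^{2\theta-1}\|h\|_{H^{-2}}$. For $T\ge T_1$, Lemma A.5 gives
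$$\|F(\rho)-F(\rho_*)\|_T\ge(c-C\varepsilon^{2\theta-1})\|h\|_{H^{-2}}.$$
These constants do not depend on $T$. We can therefore fix $\varepsilon$ so that (3) and (4) hold for $\|h\|_\infty\le\varepsilon$ and all $T\ge T_1$. The first part, applied with this $\varepsilon$, supplies $T_0$.

Finally, (3) and the Cauchy–Schwarz inequality give (5). A stationary point satisfies $J'(\rho)h\le0$, so $J(\rho)=0$, and $h=0$ by (4). ∎

### A.3 Proofs of Theorems 4.1 and 4.2

Put $h=\rho-\rho_*$ and $r=\|F(\rho)-F(\rho_*)\|_T$. From (3) with $\eta=1/3$,
$$J'(\rho)h\ge\tfrac23r^2-\tfrac43r\delta . \tag{17}$$
This proves Theorem 4.1(i).

Given the past, the search direction in (8) has mean $\nabla J(\rho_n)$ and second moment at most $m^2((r_n+\delta)^2+\varsigma^2)$. The same holds for (6), with $\varsigma=0$. Use (17), the nonexpansiveness of $\Pi$, the bound $\tau m^2\le1/6$, and the inequality $\frac83r\delta\le\frac12r^2+\frac{32}9\delta^2$. For both iterations we obtain
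$$\mathbb E\big[\|h_{n+1}\|_X^2\mid\text{past}\big]\le\|h_n\|_X^2-\tau\big(\tfrac12r_n^2-4\delta^2\big)+\tau^2m^2\varsigma^2 . \tag{18}$$

*Gradient descent.* If $\delta=0$, then (18) gives $\sum r_n^2<\infty$. Statement (ii) follows from (4) and interpolation.

Let $\delta>0$. Before the stopping index we have $r_n>4\delta$, so $\|h_n\|_X^2$ drops by at least $4\tau\delta^2$ per step. This bounds the stopping index. At that index, $r_n\le6\delta$ and $\|h_n\|_X\le D_0$. The first bound in (7) follows from (4) and
$$\|h\|_{L^2}\le\|h\|_{H^{-2}}^{\beta/(\beta+2)}\|h\|_X^{2/(\beta+2)} . \tag{19}$$

For the second bound, let $\rho'=\rho_*+h_n/12\in\mathcal K$. Two applications of (3) with $\tilde\rho=\rho_*$ give
$$\|F(\rho')-F(\rho_*)\|_T\le\tfrac32\cdot\tfrac1{12}\|F'(\rho_*)h_n\|_T\le\tfrac32\cdot\tfrac1{12}\cdot\tfrac43\,r_n\le\delta .$$
Thus $|||h_n|||/12\le\mathcal M(\delta)$.

*Stochastic gradient descent.* Taking expectations in (18) and summing gives
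$$\frac1N\sum_{n<N}\mathbb E\,r_n^2\le\frac{2D_0^2}{\tau N}+8\delta^2+2\tau m^2\varsigma^2 .$$
By (4) and convexity, $\mathbb E\|\bar\rho_N-\rho_*\|_{H^{-2}}^2$ is at most $c^{-2}$ times the right side. Now apply (19), the boundedness of $\mathcal K$, and Jensen's inequality. ∎

### A.4 Proof of Theorem 5.1

Write $\rho_\lambda=1+\lambda q$. By (9), (10) and Lemma A.2, the misfit $J_2$ is continuous on $\mathcal K$. It suffices to find $\mu\in(0,1)$ with
$$J_2(\rho_{\mu\lambda})>J_2(1). \tag{20}$$
Indeed, a minimizer over the segment from $1$ to $\rho_{\mu\lambda}$ is then a local minimizer in $\mathcal K$ other than $\rho_*$.

*Reduction to far fields.* The Laplace transform of $\partial_t^{-2}(u_\rho-u_1)$ is $-K_\rho^t(\rho-1)K_1$. It is square integrable on $\sigma=0$, by Lemma A.2 and by (13) for the constant medium. By (F4), the limit of $J_2$ as $T\to\infty$ is finite and is given by Plancherel's formula.

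Let $\mathcal F_\lambda g(k,\theta)$ be the far field of $\mathcal R_{\rho_\lambda}(-ik)g$. Define two functions on $(0,\infty)\times\mathbb S^2\times\mathbb S^2$ by
$$a_\lambda(k,\theta,\theta')=\mathcal F_\lambda\big(\lambda q\,e^{-ik\theta'\cdot z}\big)(k,\theta),\qquad b_\lambda=\mathcal F_\lambda(\lambda q).$$
Apply (F3) in both variables and use dominated convergence. As $R\to\infty$, the quantity $R^4\lim_{T\to\infty}J_2(\rho_{\lambda'})$ decreases to a fixed positive multiple of $\|a_{\lambda'}-a_\lambda\|_{L^2}^2$. So (20) holds for large $R$, and then for large $T$, provided that
$$\|a_{\mu\lambda}\|^2>2\operatorname{Re}\langle a_{\mu\lambda},a_\lambda\rangle . \tag{21}$$

By (F2),
$$\|\mathcal F_\lambda g(k,\cdot)\|^2dk=\tfrac\pi2k^{-2}d\nu_g .$$
If $|g|\le\lambda q$, then $\nu_g$ has mass at most $\lambda\int q$. Expand the exponential in $a_\lambda$ in powers of $k-n$ on each interval $[n,n+1]$, and use Minkowski's inequality. For $n\ge1$, the squared norms of $a_\lambda$ and $b_\lambda$ on this interval are $O(\lambda/n^2)$. On $[0,1]$, every term of $a_\lambda-b_\lambda$ has a factor $k$, so its squared norm there is $O(\lambda)$. Altogether,
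$$\|a_\lambda-b_\lambda\|^2=O(\lambda). \tag{22}$$

*Separation of resonances.* Let $m_\lambda$ be the image of $\lambda^{-2}k^{-2}d\nu_{\lambda q}$ under $k\mapsto\kappa=k\sqrt\lambda$. Let $\mathcal N=\sqrt q\,(-\Delta)^{-1}\sqrt q$, a compact nonnegative operator. For every $t\ge0$, (F2) gives
$$\int\frac{\kappa^2\,dm_\lambda(\kappa)}{\kappa^2+t^2}=\big\langle(-\Delta+t^2/\lambda+t^2q)^{-1}q,q\big\rangle\longrightarrow\big\langle\mathcal N(1+t^2\mathcal N)^{-1}\sqrt q,\sqrt q\big\rangle$$
as $\lambda\to\infty$. The limit holds because $\sqrt q\,(-\Delta+t^2/\lambda)^{-1}\sqrt q\to\mathcal N$ in norm.

The case $t=0$ shows that every $m_\lambda$ has mass $\langle(-\Delta)^{-1}q,q\rangle>0$. Hence $\|b_\lambda\|^2=c_q\lambda^2$ with $c_q>0$. By the continuity theorem for Stieltjes transforms, $m_\lambda$ converges weakly to an atomic measure of the same mass. Its atoms lie among the points $n_j^{-1/2}$, where the $n_j$ are the positive eigenvalues of $\mathcal N$.

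In the same variable $\kappa$, the limiting atoms for $b_{\mu\lambda}$ lie among the points $(\mu n_j)^{-1/2}$. Choose $\mu\in(0,1)$ different from all ratios $n_i/n_j$, so that the two limits are mutually singular. Apply the Cauchy–Schwarz inequality on small intervals around finitely many atoms of the first limit, and separately on their complement. This gives $\langle b_{\mu\lambda},b_\lambda\rangle=o(\lambda^2)$. Together with (22),
$$\|a_{\mu\lambda}\|^2-2\operatorname{Re}\langle a_{\mu\lambda},a_\lambda\rangle=(c_q\mu^2+o(1))\lambda^2 .$$
This proves (21) for large $\lambda$. ∎

## B On the applicability of Theorem 3.1

A ray that leaves $\overline B$ continues along a straight line and does not return. So (A-III) holds for a smooth $\rho_*$ whenever each ray meets $\overline B$ in a finite arc without self-intersections. We give two classes of examples.

**Simple media.** If $\rho_*|dx|^2$ is simple on $\overline B$, then every ray exits, and every ray segment in $\overline B$ minimizes length. Thus (A-III) holds, whatever the contrast.

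**Media with caustics.** Suppose that $\rho_*$ is smooth and $|\nabla\rho_*|<2\rho_*$. The Euclidean curvature of a ray is at most $|\nabla\rho_*|/(2\rho_*)<1$. Consider an arc of Euclidean length at most $\pi$. Its unit tangent at arclength $t\neq0$ from the midpoint has inner product greater than $\cos t$ with the tangent at the midpoint. The arc is therefore injective, and if its length equals $\pi$, its endpoints are more than $2$ apart. Hence every passage through $\overline B$ has length less than $\pi$ and no self-intersection.

This criterion puts no restriction on the second derivatives of $\rho_*$. It therefore allows focusing, conjugate points and multiple arrivals.

## References

- G. Bao and F. Triki. Error estimates for the recursive linearization of inverse medium problems. *J. Comput. Math.* 28, 2010.
- M. I. Belishev. An approach to multidimensional inverse problems for the wave equation. *Dokl. Akad. Nauk SSSR* 297, 1987.
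- G. Beylkin. Imaging of discontinuities in the inverse scattering problem by inversion of a causal generalized Radon transform. *J. Math. Phys.* 26, 1985.
- L. Borcea, J. Garnier, A. V. Mamonov and J. Zimmerling. When data driven reduced order modeling meets full waveform inversion. arXiv:2302.05988, 2023.
- C. Bunks, F. M. Saleck, S. Zaleski and G. Chavent. Multiscale seismic waveform inversion. *Geophysics* 60, 1995.
- N. Burq. Décroissance de l'énergie locale de l'équation des ondes pour le problème extérieur et absence de résonance au voisinage du réel. *Acta Math.* 180, 1998.
- N. Burq. Semi-classical estimates for the resolvent in nontrapping geometries. *Int. Math. Res. Not.*, 2002.
- A. P. Calderón. On an inverse boundary value problem. *Seminar on Numerical Analysis and its Applications to Continuum Physics*, 1980.
- F. Cardoso and G. Vodev. Uniform estimates of the resolvent of the Laplace–Beltrami operator on infinite volume Riemannian manifolds II. *Ann. Henri Poincaré* 3, 2002.
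- Y. Chen. Inverse scattering via Heisenberg's uncertainty principle. *Inverse Problems* 13, 1997.
- D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory*, 3rd ed. Springer, 2013.
- K. Datchev. Quantitative limiting absorption principle in the semiclassical limit. *Geom. Funct. Anal.* 24, 2014.
- K. Datchev and L. Jin. Exponential lower resolvent bounds far away from trapped sets. *J. Spectr. Theory* 10, 2020.
- D. Donno, H. Chauris and H. Calandra. Estimating the background velocity model with the normalized integration method. *75th EAGE Conference*, 2013.
- M. Eller and A. Rieder. Tangential cone condition and Lipschitz stability for the full waveform forward operator in the acoustic regime. *Inverse Problems* 37, 2021.
- B. Engquist, K. Ren and Y. Yang. The quadratic Wasserstein metric for inverse data matching. *Inverse Problems* 36, 2020.
- B. Engquist, K. Ren and Y. Yang. A generalized weighted optimization method for computational learning and inversion. *ICLR*, 2022. arXiv:2201.09223.
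- B. Engquist and Y. Yang. Optimal transport based seismic inversion: beyond cycle skipping. arXiv:2002.00031, 2020.
- V. Guillemin and S. Sternberg. *Geometric Asymptotics*. American Mathematical Society, 1977.
- M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72, 1995.
- L. Hörmander. *The Analysis of Linear Partial Differential Operators IV*. Springer, 1985.
- M. Izzatullah and T. Alkhalifah. ω-FWI: robust full-waveform inversion with Fourier-based metric. arXiv:2205.09234, 2022.
- M. V. Klibanov, J. Li, T. Niu and V. G. Romanov. Global convergence for an n-dimensional coefficient inverse problem for a wave-like equation with a single location of the point source. arXiv:2603.27729, 2026.
- M. M. Lavrent'ev. On an inverse problem for the wave equation. *Dokl. Akad. Nauk SSSR* 157, 1964.
- P. Stefanov and G. Uhlmann. Linearizing non-linear inverse problems and an application to inverse backscattering. *J. Funct. Anal.* 256, 2009.
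- A. P. E. ten Kroode, D.-J. Smit and A. R. Verdel. A microlocal analysis of migration. *Wave Motion* 28, 1998.
- M. Zworski. *Semiclassical Analysis*. American Mathematical Society, 2012.
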